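\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Upper Confidence Power Iteration for the Spectral Gap of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of {\tt UCPI}, the algorithm of Combes and Touati which uses simulated paths to bound the second eigenvalue of a lazy reversible Markov chain. We give a short proof of their main theorem from Chernoff's bound and two elementary inequalities. The argument adds two Kullback--Leibler divergences instead of inverting each of them. It needs no condition on the number of paths, and it replaces the factor $32\ln(K/\delta)$ in the error bound by $8\ln(2K/\delta)$, where $K$ is the path length and $\delta$ the failure probability. The original statement follows with its exact constants, apart from its probability bound in one degenerate case ($K=1$, $\delta>0.79$ and at most three states), where we show that this bound can be false.
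\end{abstract}

\section{Introduction and related work}

\subsection{Introduction and contribution}
We study how well the spectral gap $1-\lambda_2$ of a finite, lazy, reversible Markov chain can be certified by an experimenter who can simulate the chain but cannot store its transition matrix. Combes and Touati~\cite{CT} designed {\tt UCPI} (Upper Confidence Power Iteration) for this purpose. For each $k\le K$, it turns the frequency of returns to the starting state at time $k$ into an upper confidence bound on $\lambda_2$, and it reports the least of these bounds. Their main result \cite[Theorem~1]{CT} says that, with probability at least $1-\delta$, the output lies above $\lambda_2$ and exceeds it by at most a bias term plus a fluctuation term, both taken at the best $k$.

\subsubsection{Our contribution}
(a) We prove this guarantee by a direct argument, in which one displayed inequality replaces the auxiliary estimates of~\cite{CT}. (b) The argument removes the sample size condition of~\cite{CT}, and roughly halves the fluctuation term when $K/\delta$ is large. (c) We deduce the statement exactly as printed in~\cite{CT}, except in a degenerate case for which we give counterexamples.

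\subsection{Related work}

\subsubsection{The original analysis}
The only earlier proof that we know is the one in~\cite{CT}. It bounds the Bernoulli divergence from below by a Taylor expansion. From this it derives a relaxed Chernoff bound for the empirical mean and, separately, a bound on the distance from the empirical mean to the confidence bound. The two are composed through a monotonicity property, and the sample size condition absorbs the second order terms. We use none of these steps. We do keep the outer frame of that proof: a union bound over $k$, a tangent bound for a concave power, and the passage from probability to expectation.

\subsubsection{Spectral gap estimation}
Qin, Hobert and Khare~\cite{QHK} bound the second eigenvalue of a trace-class operator by Monte Carlo estimates of $(\tr P^k-1)^{1/k}$. Hsu et al.~\cite{Hsu} obtain confidence intervals from a single trajectory by estimating the whole transition matrix.

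\subsubsection{Divergences and square roots}
The confidence bound inside {\tt UCPI} is of the type used in KL-UCB~\cite{GC}. Our key inequality~\eqref{eq:key} is known. It follows from the variational formula for the R\'enyi divergence of order $1/2$; see Shayevitz~\cite{Sha} and van Erven and Harremo\"es \cite[Theorem~30 and~(7)]{vEH}. We prove it in one line. Binomial tail bounds on the square root scale appear in Okamoto~\cite{Oka}, and it is standard to measure likelihood-based confidence sets in Hellinger distance, as in~\cite{WRB}. What we add is the application to {\tt UCPI}, with the observation that a bound on the square root scale passes through the $k$-th root with no second order term.

\medskip
Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:analysis} states the results, and section~\ref{sec:conclusion} concludes. The appendix contains all proofs; that of the main theorem is appendix~\ref{app:main}.

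\section{Model}\label{sec:model}

\subsection{Definitions}
Let $P$ be an irreducible, reversible transition matrix on a set $\Omega$ with $N=|\Omega|\ge2$ states. As in~\cite{CT}, we take $P$ lazy, meaning that its diagonal entries are at least $1/2$. Its eigenvalues then satisfy
$$
1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0 .
$$
For $a,b\in[0,1]$, the Bernoulli divergence is
$$
D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},
$$
where $0\ln(0/b)=0$, and $a\ln(a/0)=+\infty$ for $a>0$.

\subsection{Computational model}
The data are $I$ independent paths $(X^j_0,\dots,X^j_K)$, $j=1,\dots,I$, of the chain, each started from the uniform distribution on $\Omega$.

\section{The UCPI Algorithm}\label{sec:algorithm}
This section recalls material from~\cite{CT}.

\subsection{Trace estimates}
The return probability at time $k$ and its empirical version are
$$
m_k=\PP(X^1_k=X^1_0)=\frac{\tr P^k}{N},
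\qquad
\hat m_k=\frac1I\sum_{j=1}^I\mathbf 1\{X^j_k=X^j_0\}.
$$
Thus $I\hat m_k$ is Binomial$(I,m_k)$. The identity $\tr P^k=\sum_i\lambda_i^k$ and laziness give
\begin{equation}\label{eq:trace}
0<m_k<1,\qquad Nm_k-1\ge\lambda_2^k,\qquad m_1\ge\tfrac12 .
\end{equation}

\subsection{Algorithm statement}
Given $\delta\in(0,1)$, set $\Delta=\ln(2K/\delta)/I$. For $k=1,\dots,K$, {\tt UCPI} computes
\begin{align}
\hat u_k&=\max\{u\in[\hat m_k,1]: D(\hat m_k\|u)\le\Delta\},\label{eq:u}\\
\hat\ell_k&=\min\big\{(N\hat u_k-1)_+^{1/k},\,1\big\},\notag
\end{align}
and it returns $\hat\ell_\star=\min_{k\le K}\hat\ell_k$. The positive part $y_+=\max\{y,0\}$ is the convention used in the proof in~\cite{CT}.

\section{Analysis of UCPI}\label{sec:analysis}

\subsection{A generic analysis}
The error at time $k$ is the sum of a bias term and a fluctuation term:
$$
\cF_k=\Big[(Nm_k-1)^{1/k}-\lambda_2\Big]
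+\frac{N\sqrt{8m_k\ln(2K/\delta)}}{\sqrt I\,k\,(Nm_k-1)^{1-1/k}} .
$$
If $Nm_k=1$, we read the power in the denominator as $1$ when $k=1$, and set $\cF_k=+\infty$ when $k\ge2$.

\begin{theorem}\label{th:main}
For all integers $I,K\ge1$ and all $\delta\in(0,1)$,
$$
\PP\Big(\lambda_2\le\hat\ell_\star\le\lambda_2+\min_{k\le K}\cF_k\Big)\ge1-\delta
\quad\text{and}\quad
\EE|\hat\ell_\star-\lambda_2|\le\delta+\min_{k\le K}\cF_k .
$$
\end{theorem}

The proof, in appendix~\ref{app:main}, rests on the following idea. With high probability, $D(\hat m_k\|m_k)$ and $D(\hat m_k\|\hat u_k)$ are both at most $\Delta$. Their sum has a lower bound in which $\hat m_k$ does not appear, and this gives $\sqrt{\hat u_k}\le\sqrt{m_k}+\sqrt{2\Delta}$. We therefore never have to estimate $\hat m_k-m_k$ or $\hat u_k-\hat m_k$.

\subsection{Recovering the original constants}
Let $\cE_k$ be defined as $\cF_k$, with $32\ln(K/\delta)$ in place of $8\ln(2K/\delta)$. Theorem~1 of~\cite{CT} assumes that
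\begin{equation}\label{eq:size}
2\ln(2K/\delta)/I\le1/N,
\end{equation}
and asserts that
\begin{gather}
\PP\Big(\lambda_2\le\hat\ell_\star\le\lambda_2+\min_{k\le K}\cE_k\Big)\ge1-\delta,\label{eq:prob}\\
\EE|\hat\ell_\star-\lambda_2|\le\delta+\min_{k\le K}\cE_k.\label{eq:exp}
\end{gather}

\begin{proposition}\label{prop:original}
If $K\ge2$, or $\delta\le2^{-1/3}\approx0.794$, or $N\ge4$, then \eqref{eq:prob} and \eqref{eq:exp} hold, with or without~\eqref{eq:size}.
\end{proposition}

\subsection{A degenerate case}
The calculation in~\cite{CT} arrives at $32\ln(2K/\delta)$, and the $2$ inside the logarithm is dropped at the union bound. With that $2$ restored, their statement follows from Theorem~\ref{th:main} for all parameters, since $8\le32$. Without it, the statement needs a small correction.

\begin{proposition}\label{prop:corner}
Let $K=1$, $\delta>2^{-1/3}$ and $N\in\{2,3\}$, and assume~\eqref{eq:size}. Then \eqref{eq:exp} still holds. However, for each of these two values of $N$ there are admissible $P$, $I$ and $\delta$ for which the probability in \eqref{eq:prob} is zero.
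\end{proposition}

Neither Theorem~\ref{th:main} nor Proposition~\ref{prop:original} depends on Proposition~\ref{prop:corner}.

\section{Conclusion}\label{sec:conclusion}
The guarantee for {\tt UCPI} comes down to the fact that a Kullback--Leibler confidence interval of radius $\Delta$ has Hellinger diameter at most $\sqrt{2\Delta}$. This gives a shorter proof, a smaller constant, and a bound valid for any number of paths.

\appendix

\section{Preliminary technical lemma}
We need only the classical Chernoff bound~\cite{Che}, which is also the starting point of~\cite{CT}. We recall its proof.

\begin{fact}\label{fact:chernoff}
If $I\hat m$ is Binomial$(I,m)$ with $0<m<1$, then for every $\Delta>0$,
$$
\PP\big(D(\hat m\|m)>\Delta\big)\le2e^{-I\Delta}.
$$
\end{fact}

\begin{proof}
For $m<a<1$, Markov's inequality applied to $\big(\frac{a(1-m)}{m(1-a)}\big)^{I\hat m}$ gives $\PP(\hat m\ge a)\le e^{-ID(a\|m)}$. For $a=1$ this is an equality. Take for $a$ the least value $j/I>m$ with $D(j/I\|m)>\Delta$, if there is one. Values below $m$ are handled symmetrically.
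\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\cA$ be the event that $D(\hat m_k\|m_k)\le\Delta$ for all $k\le K$. By Fact~\ref{fact:chernoff} and a union bound, $\PP(\cA)\ge1-2Ke^{-I\Delta}=1-\delta$. Work on $\cA$, fix $k$, and write
$$
m=m_k,\qquad u=\hat u_k,\qquad x=Nm-1,\qquad h=\sqrt{2\Delta}.
$$

\paragraph{Lower bound.}
Either $m<\hat m_k\le u$, or $m$ belongs to the set in~\eqref{eq:u}. In both cases $u\ge m$, so $\hat\ell_k\ge\lambda_2$ by~\eqref{eq:trace}.

\paragraph{Upper bound.}
Put $p=(\hat m_k,1-\hat m_k)$, $q=(m,1-m)$ and $r=(u,1-u)$. Adding the two divergences and using $a\ln(a/b)\ge a-b$, we get
\begin{equation}\label{eq:key}
\begin{split}
h^2&\ge D(\hat m_k\|m)+D(\hat m_k\|u)
=2\sum_{i=1}^2p_i\ln\frac{p_i}{\sqrt{q_ir_i}}\\
&\ge2-2\sum_{i=1}^2\sqrt{q_ir_i}
=\big(\sqrt u-\sqrt m\big)^2+\big(\sqrt{1-m}-\sqrt{1-u}\big)^2 .
\end{split}
\end{equation}

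Let $k\ge2$. We may assume $x>0$, since otherwise $\cF_k=\infty$. Set $z=Nh\sqrt m/x$, and note that $xz^2=Nh^2(x+1)/x\ge Nh^2$. The first square in~\eqref{eq:key} gives
$$
Nu-1\le N(\sqrt m+h)^2-1=x+2xz+Nh^2\le x(1+z)^2 .
$$
Since $2/k\le1$, Bernoulli's inequality yields
$$
\hat\ell_k\le x^{1/k}(1+z)^{2/k}\le x^{1/k}\Big(1+\frac{2z}k\Big)=\lambda_2+\cF_k .
$$

For $k=1$ we have $1-u\le1-m\le m$ by~\eqref{eq:trace}. The second square in~\eqref{eq:key} gives $u-m\le h(\sqrt{1-m}+\sqrt{1-u})\le2h\sqrt m$, so $\hat\ell_1\le x+2Nh\sqrt m=\lambda_2+\cF_1$.

\medskip
Taking the minimum over $k$ proves the first claim. The second follows because $|\hat\ell_\star-\lambda_2|\le1$ outside $\cA$. \qed

\section{Proof of Proposition~\ref{prop:original}}
If $K\ge2$ or $\delta\le2^{-1/3}$, then $\ln2\le3\ln(K/\delta)$. Hence $8\ln(2K/\delta)\le32\ln(K/\delta)$ and $\cF_k\le\cE_k$ for all $k$. If $K=1$ and $N\ge4$, then $\lambda_2+\cE_1\ge Nm_1-1\ge1\ge\hat\ell_\star$. In both cases the event in Theorem~\ref{th:main} implies the event in~\eqref{eq:prob}. This proves~\eqref{eq:prob}, and \eqref{eq:exp} follows since $|\hat\ell_\star-\lambda_2|\le1$. \qed

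\section{Proof of Proposition~\ref{prop:corner}}

\paragraph{Counterexamples to \eqref{eq:prob}.}
Take $I=5$, so that \eqref{eq:size} holds for $\delta$ near $1$. For $N=2$, take the symmetric chain with holding probability $3/4$, which has $m_1=3/4$. For $N=3$, take the lazy simple random walk on a path, which has eigenvalues $1,1/2,0$ and $m_1=1/2$. In both cases $Nm_1-1=\lambda_2=1/2$, so $\cE_1\to0$ as $\delta\to1$.

Once $\cE_1<1/2$, the event in~\eqref{eq:prob} forces $m_1\le\hat u_1\le m_1+\cE_1/N<1$. The constraint in~\eqref{eq:u} is then tight: $5D(\hat m_1\|\hat u_1)=\ln(2/\delta)$. Suppose the event were nonempty along a sequence $\delta\to1$. Since $\hat m_1$ takes finitely many values, continuity would give $5D(j/5\|m_1)=\ln2$ for some $j\in\{0,\dots,5\}$, that is,
$$
4^5\,j^j(5-j)^{5-j}=2\cdot5^5\,(4m_1)^j(4-4m_1)^{5-j}.
$$
The right side is an integer divisible by $5$, so $j\in\{0,5\}$. Then $(1-m_1)^5$ or $m_1^5$ equals $1/2$, which is false. Hence the event is empty for all $\delta$ close enough to~$1$.

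\paragraph{Validity of \eqref{eq:exp}.}
Write $\lambda=\lambda_2$, and suppose first that $\lambda\ge1/4$. By Theorem~\ref{th:main}, $s=\PP(\hat\ell_\star<\lambda)$ lies in $[0,\delta]$. The expected error is at most $s\lambda+(1-s)(1-\lambda)$. This is affine in $s$, and since $\delta>3/4$ it is at most $\delta$ at both $s=0$ and $s=\delta$.

Suppose now that $\lambda<1/4$. Then $N=2$, because $N=3$ gives $2\lambda\ge3m_1-1\ge1/2$. Thus $m_1=(1+\lambda)/2$, and $\Delta\le1/4$ by~\eqref{eq:size}. We have
$$
|\hat\ell_\star-\lambda|\le\max\{\lambda,\,2\hat u_1-1-\lambda\}\le\lambda+(1-2\lambda)\hat u_1 .
$$
Pinsker's inequality $D(a\|b)\ge2(a-b)^2$ gives $\EE\hat u_1\le m_1+\sqrt{\Delta/2}$, so
$$
\EE|\hat\ell_\star-\lambda|\le\tfrac12+\tfrac\lambda2-\lambda^2+\sqrt{\Delta/2}\le\tfrac9{16}+\sqrt{\Delta/2}.
$$
If $\delta\ge15/16$, this is at most $9/16+3/8\le\delta$. Otherwise $t=\ln(1/\delta)>1/16$, so $\Delta\le17t/I$ and $\sqrt{\Delta/2}\le8\sqrt{t/I}\le\cE_1$. As $9/16<\delta$, \eqref{eq:exp} follows. \qed

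\end{document}
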